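\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\EXP}{\mathbb E}
\newcommand{\PROB}{\mathbb P}
\newcommand{\IND}[1]{\mathbb I_{\{#1\}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\alg}{\textup{ProtoSplit}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}

\title{Instance-Optimal Error and Compression for Prototype Rules\\ in Separable Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how few prototypes a nearest-neighbor classifier needs to reach a given error on a given distribution, and whether they can be found efficiently. Let $\cE(k)$ be the smallest excess error that $k$ labeled prototypes can guarantee under $11$-approximate nearest-neighbor search. We give a polynomial-time rule that, from $n$ examples, selects $O(k/\ve)$ prototypes whose 1-NN classifier has expected excess error at most $(1+\ve)\cE(k)+O((k/n)^{1/3})$. This holds for every distribution on every separable metric space. No smoothness, density, dimension or noise condition is imposed, and the constants depend only on the number of classes. We then show that any plug-in classifier can be compressed to the same order of size while keeping fast error rates. In finite dimension, the search factor $11$ can be replaced by any factor above $1$. In general metric spaces it cannot be lowered below $3$, and for condensing a noisy dataset $3$ is the exact threshold between constant-factor approximation and NP-hardness.
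\end{abstract}

\section{Introduction}

A classifier that can be recovered from a few training examples is cheap to store and to evaluate, and it generalizes \cite{LW86}. For a class of finite VC dimension, the number of examples needed is at most nearly quadratic in the dimension \cite{Cai26}. In non-parametric classification there is no single such number. Each distribution has its own tradeoff between the number of examples kept and the error attained. A learner would like to follow this tradeoff without knowing it in advance.

\paragraph{Prototype learning rules.}
A prototype rule keeps a small labeled set and gives a query the label of its nearest member. The search for small prototype sets goes back to Hart \cite{Hart68}, and it has been studied in two ways.

The statistical approach analyzes simple rules. OptiNet \cite{HKSW21} and Proto-NN \cite{GW21} are universally consistent in separable metric spaces. Under smoothness, density and margin conditions, relabeled subsamples attain minimax error rates \cite{XK18,GW21}. Kerem and Weiss \cite{KW22} proved error and compression rates for OptiNet in $\mathbb R^d$, and improved the compression under a geometric margin condition. They left open both the Tsybakov margin condition and the extension beyond Euclidean space. Further error rates for these rules appear in \cite{BPS26,GKW26}. In all these results the number of prototypes is bounded through the parameters of an assumed model. It is not compared with what the distribution at hand requires.

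The algorithmic approach does compare with the optimum. Empirical risk minimization over all prototype sets of size $k$ \cite[Chapter 19]{DGL96} takes time exponential in $k$. Finding the smallest consistent subset is NP-hard \cite{Wil91} and is hard to approximate \cite{GKN14}. Flores-Velazco and Mount \cite{FM20} studied subsets that stay consistent under approximate nearest-neighbor search, and gave approximation algorithms for that problem. There every training label must be reproduced, which defeats compression when the labels are noisy.

Efficient oracle inequalities are known for dyadic trees in $\mathbb R^d$ \cite{SN06}. We know of no comparable guarantee for prototype rules.

\paragraph{Main contributions.}
We measure a distribution by its \emph{compression profile} $\cE_C(k)$. This is the least excess error that $k$ prototypes, placed anywhere in the space, guarantee when a query may be answered by any $C$-approximate nearest prototype.

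Our first contribution is \alg{}, a polynomial-time 1-NN prototype rule that attains the profile $\cE_{11}$ of every distribution (Theorem~\ref{thm:main}). It loses a factor $1+\ve$ in excess error and a factor $O(1/\ve)$ in size. The sample size needed is linear in $k$ and does not depend on the space.

The rule repeatedly draws a Voronoi cell in proportion to the error that refining it could remove, and adds prototypes for that cell. The idea of sampling in proportion to the current cost comes from $k$-means++ and its bicriteria analysis \cite{AV07,ADK09}. Two difficulties are specific to classification. Adding a prototype can increase the error, and most misclassified examples may be label noise. We handle the first by measuring progress geometrically and drawing one candidate for each label. We handle the second by a convex program that removes as much apparent error as noise can explain. It is efficient by Grothendieck's inequality, which is used in a similar way in \cite{AN06,GV16}.

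Our second contribution is a compression scheme for arbitrary plug-in classifiers that has the same size guarantee and preserves fast error rates (Theorems~\ref{thm:loss} and~\ref{thm:plug}). As one application, it gives compression rates under the Tsybakov condition in general metric spaces.

Finally, we show that approximate search in the benchmark cannot be avoided, and that the critical factor for condensing a dataset is exactly $3$ (Theorem~\ref{thm:three}).

\section{Problem setup}

Let $(\X,\rho)$ be a separable metric space and let $\Y=\{1,\dots,M\}$ with $M\ge2$. Let $(X,Y)$ have any Borel distribution on $\X\times\Y$. Write $\mu$ for the law of $X$ and $P_j(x)=\PROB\{Y=j\mid X=x\}$. A classifier $g$ has error $L(g)=\PROB\{g(X)\ne Y\}$. We denote a Bayes classifier by $g^*$ and its error by $L^*$. With
\[
\Delta_j(x)=\max_{j'}P_{j'}(x)-P_j(x),
\]
we have $L(g)-L^*=\EXP\,\Delta_{g(X)}(X)$. The learner receives independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. It also receives at most $n$ further independent unlabeled points, which can be obtained by splitting the data.

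\paragraph{Notation.}
$B_r(x)$ is the open ball of radius $r$ around $x$. The margin $\eta(x)$ is the difference between the largest and second largest of the $P_j(x)$. A distance evaluation takes unit time. The proofs are in the supplementary material.

\subsection{Prototype learning rules}

A \emph{prototype set} is a finite nonempty set $Q\subseteq\X\times\Y$. Its 1-NN classifier returns the label of the nearest prototype, with ties broken by a fixed order on $Q$. Let $\rho(x,Q)$ be the distance from $x$ to the nearest prototype. For $C\ge1$, the labels that a $C$-approximate search may return at $x$ form the set
\[
N_C(x;Q)=\{j:\ (q,j)\in Q\text{ for some $q$ with }\rho(x,q)\le C\rho(x,Q)\}.
\]

\begin{definition}
The excess error of $Q$ under $C$-approximate search, and the compression profile of the distribution, are
\[
\cE_C(Q)=\EXP\max_{j\in N_C(X;Q)}\Delta_j(X),
\qquad
\cE_C(k)=\inf_{|Q|\le k}\cE_C(Q).
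\]
\end{definition}

This is an excess-error version of the robust consistency of \cite{FM20}. An ambiguous query is charged only the regret of its worst possible answer. Thus ambiguity is cheap near a noisy decision boundary. The rules we construct are themselves evaluated with exact search.

\alg{} chooses its prototypes from a finite sequence $F$ of points, called the \emph{pool}. Entries of the pool are distinguished by their indices, and ties go to the smaller index. For a nonempty $Z\subseteq F$, let $z(x)$ and $f(x)$ be the nearest points to $x$ in $Z$ and in $F$. Each pair $(z,f)\in Z\times F$ defines a \emph{block} $\{x:z(x)=z,\ f(x)=f\}$, which may be empty.

A \emph{table} is a real array $A(z,f,j)$ indexed by $Z\times F\times\Y$. Its entries represent the loss from using label $j$ on block $(z,f)$. For a labeling $h:Z\times F\to\Y$ of the blocks, put
\[
A(h)=\sum_{z,f}A(z,f,h(z,f)),\qquad b(A)=\sum_{z,f}\min_jA(z,f,j).
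\]
We identify $h$ with the classifier $x\mapsto h(z(x),f(x))$. A labeling of $Z$ is the special case in which $h$ does not depend on $f$.

\paragraph{Procedure \alg.}
The input is a pool $F$, a map assigning a table $A_Z$ to each nonempty $Z\subseteq F$, integers $k,n\ge1$, and $\ve\in(0,1]$. A \emph{run} starts with $Z$ consisting of the first pool point. It performs $T=\lceil4k(M-1)/\ve\rceil$ rounds of the following steps, where $A=A_Z$.
\begin{enumerate}
\item Give each $z\in Z$ a label $g(z)$ minimizing $\sum_fA(z,f,j)$ over $j$. Record this prototype set with the \emph{score} $A(g)$.
\item Compute
\begin{align*}
c(z,f,j)&=A(z,f,j)-\min_{j'}A(z,f,j'), & w(z,j)&=\sum_fc(z,f,j),\\
w(z)&=\min_jw(z,j), & w&=\sum_zw(z).
\end{align*}
\item If $w>0$, draw $z\in Z$ with probability $w(z)/w$. Then, for each label $j$, draw a point $f\in F$ with probability $c(z,f,j)/w(z,j)$ and add it to $Z$.
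\end{enumerate}
The procedure makes $\lceil\log_2(2n)\rceil$ independent runs and returns the recorded set of smallest score. We call its 1-NN classifier $g_n$. The number of prototypes is always at most
\[
MT\le K:=4M^2k/\ve .
\]

\section{Error and compression}

Take as the pool $m=\lceil k^{2/3}n^{1/3}\rceil$ unlabeled points, where $k\le n$. The natural table is the empirical one,
\[
\widehat A_Z(z,f,j)=\frac1n\sum_{i=1}^n\IND{z(X_i)=z,\ f(X_i)=f,\ Y_i\ne j}.
\]
There may be more blocks than examples, so individual entries can be dominated by noise. Sums over rectangles in $Z\times F$, however, are accurate. We look for a table that nearly agrees with the data on all rectangles and promises as little as possible from labeling the blocks separately.

For a real matrix $B$, define
\[
\|B\|_{\infty\to1}=\max_{u_z,v_f\in\{\pm1\}}\sum_{z,f}B_{zf}u_zv_f,
\qquad
\|B\|_G=\max_{\|u_z\|=\|v_f\|=1}\sum_{z,f}B_{zf}\langle u_z,v_f\rangle,
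\]
where the second maximum is over unit vectors in a Hilbert space. Grothendieck's inequality (see \cite{AN06}) gives
\begin{equation}\label{eq:groth}
\|B\|_{\infty\to1}\le\|B\|_G\le2\|B\|_{\infty\to1}.
\end{equation}
For two tables let $\dist(A,A')=\sum_j\|A(\cdot,\cdot,j)-A'(\cdot,\cdot,j)\|_G$. Consider the program
\begin{equation}\label{eq:sdp}
\text{maximize } b(A)\quad\text{subject to}\quad
\dist(A,\widehat A_Z)\le\tau:=2M\sqrt{\frac{2\ln(nM8^m)}{n}}.
\end{equation}
The objective is concave and piecewise linear. The norm $\|\cdot\|_G$ is the value of a semidefinite program, so by duality \eqref{eq:sdp} is one too. Its feasible set lies between the entrywise $\ell_1$ and $\ell_\infty$ balls of radius $\tau$ around $\widehat A_Z$. Hence it can be solved approximately in deterministic polynomial time. We need only a table $A_Z$ with $\dist(A_Z,\widehat A_Z)\le2\tau$ whose value is at least the optimum of \eqref{eq:sdp} minus $\tau$. We call it the \emph{denoised table}.

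\begin{theorem}\label{thm:main}
Let $1\le k\le n$ and $0<\ve\le1$. With this pool and the denoised tables, \alg{} runs in time polynomial in $n$, $M$ and $1/\ve$, and keeps at most $4M^2k/\ve$ prototypes. For every separable metric space and every distribution of $(X,Y)$,
\[
\EXP\{L(g_n)\}-L^*\ \le\ (1+\ve)\,\cE_{11}(k)+200M\Big(\frac kn\Big)^{1/3}.
\]
\end{theorem}

The factor $1+\ve$ multiplies only the excess error, so the bound is informative at every noise level. For fixed $M$ and a fixed additive accuracy, $O(k)$ examples suffice. This order is necessary, as $k$ equally likely points with arbitrary labels show.

The next proposition relates the profile to more familiar quantities. A space has doubling dimension at most $D$ if every ball can be covered by $2^D$ balls of half the radius.

\begin{proposition}\label{prop:profile}
The following hold for every distribution.
\begin{enumerate}
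\item[(a)] $\cE_{11}(k)\to0$ as $k\to\infty$.
\item[(b)] If $k$ balls of radius $\gamma$ cover the support of $\mu$, then for every classifier $h$,
\[
\cE_{11}(k)\le L(h)-L^*+\mu\{x:\ h\text{ is not constant on }B_{12\gamma}(x)\}.
\]
\item[(c)] If $\X$ has doubling dimension at most $D$ and $0<\delta\le1$, then
\[
\cE_{11}(k')\le\cE_{1+\delta}(k)\qquad\text{whenever }k'\ge kM(1056/\delta^2)^D.
\]
\end{enumerate}
\end{proposition}

By (a), \alg{} is weakly universally consistent whenever $k\to\infty$ and $k/n\to0$. By (b), the profile is at most the approximation bound that a net gives for any classifier and any margin. By (c), in $\mathbb R^d$ the theorem holds against $(1+\delta)$-approximate search for every $\delta>0$, with constants that also depend on $d$ and $\delta$.

\section{Further compression}

Theorem~\ref{thm:main} uses no smoothness. When the $P_j$ are smooth, they can be estimated at faster rates, and we would like to compress the resulting classifier without losing those rates. We first state a result for general losses.

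Let $(X_i,\ell_i)$, $i\le n$, be independent copies of a pair $(X,\ell)$, where $\ell\in[0,1]^M$ lists the loss of each label. Take $F=(X_1,\dots,X_n)$ and
\begin{equation}\label{eq:direct}
A_Z(z,X_i,j)=\frac1n\,\ell_i(j)\,\IND{z(X_i)=z}.
\end{equation}
No convex program is needed here.

\begin{theorem}\label{thm:loss}
With the tables \eqref{eq:direct}, \alg{} keeps at most $K=4M^2k/\ve$ prototypes and runs in time $O(nK\log 2n)$. For an independent test pair $(X,\ell)$,
\[
\EXP\,\ell(g_n(X))\le(1+\ve)^2\inf_{|Q|\le k}\EXP\max_{j\in N_{11}(X;Q)}\ell(j)+\frac{8K\ln(nM)}{\ve n}.
\]
\end{theorem}

For two classes and $\ell(j)=\IND{Y\ne j}$, a round takes a simple form. Label the cells by majority vote, draw a cell in proportion to its number of errors, and add one random example of each class from that cell. If the labels are deterministic, the infimum above equals $\cE_{11}(k)$.

Now let $\widehat P_j:\X\to[0,1]$ be arbitrary estimates of the $P_j$, computed from the labeled sample. Apply Theorem~\ref{thm:loss} with $\ve=1$ to $n$ independent unlabeled points, using the losses
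\[
\ell(j)=\widehat\Delta_j(X):=\max_{j'}\widehat P_{j'}(X)-\widehat P_j(X).
\]
A preliminary estimate is used to label prototypes in \cite{XK18,GW21}. Here it also guides their placement. Put
\[
e(x)=\max_j|\widehat P_j(x)-P_j(x)|,\qquad
\Psi=\EXP\big\{e(X)\,\IND{\eta(X)\le4e(X)}\big\}.
\]
Up to constants, $\Psi$ is the quantity through which fast rates for plug-in classifiers are proved \cite{AT07}.

\begin{theorem}\label{thm:plug}
For every distribution and every choice of estimates, the resulting rule keeps at most $4M^2k$ prototypes and satisfies
\[
\EXP\{L(g_n)\}-L^*\le12\,\cE_{11}(k)+18\,\Psi+\frac{64M^2k\ln(nM)}{n}.
\]
\end{theorem}

\subsection{Further compression under the Tsybakov condition}

Suppose that for some $0<\beta\le1$ and positive $H,\kappa,d,c^*,\alpha$,
\begin{equation}\label{eq:cond}
|P_j(x)-P_j(x')|\le H\rho(x,x')^\beta,\qquad
\mu(B_r(x))\ge\kappa r^d,\qquad
\PROB\{\eta(X)\le t\}\le c^*t^\alpha.
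\end{equation}
The second condition is required for $x$ in the support of $\mu$ and $0<r\le1$, and the third for all $t>0$. These conditions follow from those of \cite[Theorem 1]{KW22}. The space need not be Euclidean or doubling.

\begin{corollary}\label{cor:tsy}
Assume \eqref{eq:cond} and $\alpha\beta<d$, and let $\gamma=n^{-1/(2\beta+d)}$. Let $\widehat P_j(x)$ be the frequency of label $j$ among the examples in $B_\gamma(x)$, or $0$ if there are none. Take $k=\lceil c_1\gamma^{\alpha\beta-d}\rceil$, where $c_1$ is large enough in terms of the constants in \eqref{eq:cond}. Then the rule of Theorem~\ref{thm:plug} satisfies
\[
\EXP\{L(g_n)\}-L^*=O\Big(n^{-\frac{\beta(1+\alpha)}{2\beta+d}}\Big),
\qquad
\frac{\text{number of prototypes}}{n}=O\Big(n^{-\frac{\beta(2+\alpha)}{2\beta+d}}\Big).
\]
\end{corollary}

The error rate is the minimax rate of \cite{AT07}. For $\alpha=\beta=1$ the compression rate is $n^{-3/(2+d)}$. In \cite{KW22} this rate appears with an extra logarithm, and it requires a geometric margin condition and a smooth decision boundary.

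\section{The search factor}

Some search factor in the benchmark is necessary. For a dataset $(x_i,y_i)_{i\le n}$ with distinct $x_i$, let
\[
\err_C(Q)=|\{i:\ N_C(x_i;Q)\ne\{y_i\}\}|.
\]
This is $n\,\cE_C(Q)$ for the uniform distribution on the dataset.

\begin{theorem}\label{thm:three}
\begin{enumerate}
\item[(a)] Given a dataset in any metric space and an integer $k\ge1$, a randomized algorithm finds in time $O(n^3)$ a subset of at most $2k$ examples, with their original labels, whose 1-NN classifier makes at most $4\min_{|Q|\le k}\err_3(Q)$ errors on the dataset in expectation.
\item[(b)] Fix $1\le C<3$ and $a\ge1$. Given a finite metric space, a binary dataset in it and an integer $k$, it is NP-hard to distinguish between the following two cases. In the first, $\err_C(Q)=0$ for some $Q$ with $|Q|\le k$. In the second, every 1-NN classifier with at most $ak$ prototypes, arbitrarily placed and labeled, errs on the dataset.
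\item[(c)] For every $N$ there is a binary problem with $L^*=0$ and $\cE_C(2)=0$ for all $C<3$, in which every 1-NN classifier with $K$ prototypes from the support of $\mu$ has error at least $(N-K)/(2N)$.
\end{enumerate}
\end{theorem}

By (c), no rule that selects prototypes from the sample can satisfy Theorem~\ref{thm:main} with a search factor below $3$, whatever its running time. By (b), a polynomial-time rule with access to the whole space cannot do so either, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, one could run it on polynomially many draws from the dataset and check whether its output makes any error.

\section{Conclusion}

One polynomial-time rule follows the error--compression profile of every distribution in every separable metric space, up to a constant factor in size and a vanishing sampling term. To obtain a compression rate for a particular model, it now suffices to show that a small prototype set with small excess error under approximate search exists.

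The results do not compete with exact search, under which far fewer prototypes can suffice. For instance, two prototypes represent any halfspace. Two quantitative questions also remain open. The best search factor in Theorem~\ref{thm:main} lies between $3$ and $11$. And we do not know whether a polynomial-time rule can improve the exponent $1/3$ to $1/2$ in general metric spaces.

\begin{thebibliography}{99}\small

\bibitem{ADK09} A. Aggarwal, A. Deshpande and R. Kannan. Adaptive sampling for $k$-means clustering. In \emph{APPROX-RANDOM}, 2009.

\bibitem{AN06} N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 35(4):787--803, 2006.

\bibitem{AV07} D. Arthur and S. Vassilvitskii. $k$-means++: The advantages of careful seeding. In \emph{SODA}, 2007.

\bibitem{AT07} J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.}, 35(2):608--633, 2007.

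\bibitem{BGLR93} M. Bellare, S. Goldwasser, C. Lund and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. In \emph{STOC}, 1993.

\bibitem{BPS26} J. Bettinger, F. Portier and A. Saumard. Pointwise convergence of purely random partition estimators: from random trees to prototype rules. arXiv:2608.08360, 2026.

\bibitem{Cai26} Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

\bibitem{DGL96} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{FM19} A. Flores-Velazco and D. M. Mount. Guarantees on nearest-neighbor condensation heuristics. arXiv:1904.12142, 2019.

\bibitem{FM20} A. Flores-Velazco and D. M. Mount. Coresets for the nearest-neighbor rule. arXiv:2002.06650, 2020.

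\bibitem{GKN14} L.-A. Gottlieb, A. Kontorovich and P. Nisnevitch. Near-optimal sample compression for nearest neighbors. In \emph{NIPS}, 2014.

\bibitem{GV16} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 165:1025--1049, 2016.

\bibitem{GKW26} L. Gy\"orfi, M. Kroll and H. Walk. On public and private binary classification with metric space valued predictors. arXiv:2605.31184, 2026.

\bibitem{GW21} L. Gy\"orfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. \emph{J. Mach. Learn. Res.}, 22(151):1--25, 2021.

\bibitem{HKSW21} S. Hanneke, A. Kontorovich, S. Sabato and R. Weiss. Universal Bayes consistency in metric spaces. \emph{Ann. Statist.}, 49(4):2129--2150, 2021.

\bibitem{Hart68} P. E. Hart. The condensed nearest neighbor rule. \emph{IEEE Trans. Inform. Theory}, 14(3):515--516, 1968.

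\bibitem{KW22} O. Kerem and R. Weiss. On error and compression rates for prototype rules. arXiv:2206.08014, 2022.

\bibitem{LW86} N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem{SN06} C. Scott and R. D. Nowak. Minimax-optimal classification with dyadic decision trees. \emph{IEEE Trans. Inform. Theory}, 52(4):1335--1353, 2006.

\bibitem{Wil91} G. Wilfong. Nearest neighbor problems. In \emph{Symposium on Computational Geometry}, 1991.

\bibitem{XK18} L. Xue and S. Kpotufe. Achieving the time of 1-NN, but the accuracy of $k$-NN. In \emph{AISTATS}, 2018.

\end{thebibliography}

\newpage
\appendix
\part*{Supplementary Material}

\section{Proof of Theorem \ref{thm:main}}

Fix a prototype set $Q$ with $|Q|\le k$. The procedure does not depend on $Q$, so it suffices to prove the bound with $\cE_{11}(Q)$ in place of $\cE_{11}(k)$. We begin with two lemmas that hold for any pool and any tables.

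For $x\in\X$, let $q(x)$ be its nearest prototype in $Q$, let $y(x)$ be the label of that prototype, and let $r(x)=\rho(x,Q)$. Let $\Lambda(x)$ be the set of labels of the prototypes at distance at most $10r(x)$ from $q(x)$. By the triangle inequality,
\begin{equation}\label{eq:lambda}
y(x)\in\Lambda(x)\subseteq N_{11}(x;Q).
\end{equation}
Call $x$ \emph{free} if $\Lambda(x)$ contains every label used by $Q$. Partition the remaining points into \emph{groups} according to the value of $(q(x),\Lambda(x))$. The groups are Borel sets. For a fixed prototype, the sets $\Lambda$ that occur form a chain of nonempty proper subsets of $\Y$. Hence there are at most $k(M-1)$ groups.

Consider a group $\Gamma$ with value $(q,\Lambda)$. Let $10R_\Gamma$ be the distance from $q$ to the nearest prototype whose label is outside $\Lambda$. By the definition of $\Lambda(x)$,
\begin{equation}\label{eq:radius}
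\rho(x,q)<R_\Gamma\qquad\text{for all }x\in\Gamma.
\end{equation}
A point \emph{serves} $\Gamma$ if its distance from $q$ is less than $3R_\Gamma$. A set serves $\Gamma$ if one of its points does. Our measure of progress is the number of groups served by $Z$, which cannot decrease during a run.

Call $x$ \emph{missed} if it belongs to a group that contains no pool point. Given $Z$, call a pool point \emph{useful} if it serves some group that $Z$ does not serve. Define the block labeling
\[
h_Z(z,f)=
\begin{cases}
y(f),&\text{if $f$ is useful},\\
y(z),&\text{otherwise}.
\end{cases}
\]
It appears only in the analysis.

\begin{lemma}\label{lem:geom}
Suppose $x$ is not missed. Let $z$ be any nearest point to $x$ in $Z$, and let $f$ be any nearest point to $x$ in $F$. Then $h_Z(z,f)\in N_{11}(x;Q)$.
\end{lemma}

\begin{proof}
By \eqref{eq:lambda}, it suffices to show that $h_Z(z,f)\in\Lambda(x)$. This is clear if $x$ is free. Otherwise $x$ lies in a group $\Gamma$ with value $(q,\Lambda)$. Write $R=R_\Gamma$.

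We first claim that if a finite set $S$ serves $\Gamma$ and $s$ is a nearest point to $x$ in $S$, then $y(s)\in\Lambda$. By \eqref{eq:radius}, $\rho(x,s)<4R$, so $\rho(s,q)<5R$. Therefore
\[
\rho(q,q(s))\le\rho(q,s)+\rho(s,q(s))\le2\rho(q,s)<10R,
\]
and the claim follows from the definition of $R$.

Since $\Gamma$ contains a pool point, \eqref{eq:radius} gives $\rho(x,f)<2R$. Thus $\rho(f,q)<3R$, and $f$ serves $\Gamma$. If $f$ is useful, apply the claim with $S=F$ to get $y(f)\in\Lambda$. If $f$ is not useful, then $Z$ must already serve $\Gamma$. Apply the claim with $S=Z$ to get $y(z)\in\Lambda$.
\end{proof}

\begin{lemma}\label{lem:rounds}
Fix the pool and the tables. Suppose there are numbers $b_0$ and $a\ge0$ such that
\[
b(A_Z)\ge b_0\quad\text{and}\quad A_Z(h_Z)\le b_0+a
\qquad\text{for every nonempty }Z\subseteq F.
\]
Then, with probability at least $1-1/n$, the score returned by \alg{} is at most $b_0+(1+\ve)a$.
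\end{lemma}

\begin{proof}
Call a round \emph{bad} if its score exceeds $b_0+(1+\ve)a$. This is determined by the set $Z$ at the start of the round. Condition on the past, suppose the round is bad, and write $A=A_Z$. Step 1 gives $w=A(g)-b(A)$. This is positive, because $A(g)>A(h_Z)\ge b(A)$.

For $z\in Z$, put
\[
v(z)=\sum_{f\text{ not useful}}c(z,f,y(z)).
\]
All values of $c$ are nonnegative, so the definition of $h_Z$ gives
\[
\sum_zv(z)\le\sum_{z,f}c(z,f,h_Z(z,f))=A(h_Z)-b(A).
\]
Given that $z$ is drawn, the point drawn for the label $y(z)$ fails to be useful with probability $v(z)/w(z,y(z))\le v(z)/w(z)$. So the probability that no useful point is added is at most
\[
\sum_{z:\,w(z)>0}\frac{w(z)}{w}\cdot\frac{v(z)}{w(z)}\le\frac{A(h_Z)-b(A)}{A(g)-b(A)}.
\]
Hence a new group is served with probability at least
\[
\frac{A(g)-A(h_Z)}{A(g)-b(A)}\ge\frac{A(g)-b_0-a}{A(g)-b_0}\ge\frac{\ve}{1+\ve}\ge\frac\ve2 .
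\]

At most $k(M-1)$ rounds of a run can serve a new group. The expected number of bad rounds in a run is therefore at most $2k(M-1)/\ve\le T/2$. By Markov's inequality, all $T$ rounds are bad with probability at most $1/2$. This happens in every run with probability at most $1/(2n)$.
\end{proof}

We now prove the theorem. The bounds on size and running time follow from the description of the procedure. Put $\theta=(k/n)^{1/3}$. If $M>n$, then $M\theta>1$ and the error bound is trivial. So assume $M\le n$.

\paragraph{Accuracy of the tables.}
Condition on the pool and define the true tables
\[
A^*_Z(z,f,j)=\PROB\{z(X)=z,\ f(X)=f,\ Y\ne j\}.
\]
Every block labeling satisfies $A_Z^*(h)=L(h)$. In particular, $b(A^*_Z)\ge L^*$.

For fixed $Z$, $j$ and signs $u_z,v_f$, the sum $\sum_{z,f}u_zv_f\widehat A_Z(z,f,j)$ is an average of $n$ independent variables in $[-1,1]$. By Hoeffding's inequality, it exceeds its mean by more than $t$ with probability at most $e^{-nt^2/2}$. There are at most $M8^m$ choices of $(Z,j,u,v)$. Take $t=\tau/(2M)$ and use \eqref{eq:groth}. With probability at least $1-1/n$,
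\begin{equation}\label{eq:good}
\dist(\widehat A_Z,A^*_Z)\le\tau\qquad\text{for every nonempty }Z\subseteq F.
\end{equation}
On this event $A^*_Z$ is feasible for \eqref{eq:sdp}, so
\begin{equation}\label{eq:lower}
b(A_Z)\ge L^*-\tau,\qquad\dist(A_Z,A^*_Z)\le3\tau.
\end{equation}

The sum of a matrix $B$ over a rectangle has absolute value at most $\|B\|_{\infty\to1}\le\|B\|_G$. For a labeling $g$ of $Z$, the blocks labeled $j$ form one rectangle. For $h_Z$ they form the two disjoint rectangles
\[
Z\times\{f\text{ useful}:y(f)=j\}
\qquad\text{and}\qquad
\{z:y(z)=j\}\times\{f\text{ not useful}\}.
\]
Summing over $j$, we obtain on the event \eqref{eq:good}
\begin{equation}\label{eq:transfer}
L(g)\le A_Z(g)+3\tau,\qquad A_Z(h_Z)\le L(h_Z)+6\tau.
\end{equation}

\paragraph{Applying the lemmas.}
Let $U$ be the $\mu$-measure of the set of missed points. Lemma~\ref{lem:geom} gives
\[
L(h_Z)\le L^*+\cE_{11}(Q)+U.
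\]
By \eqref{eq:lower} and \eqref{eq:transfer}, on the event \eqref{eq:good} Lemma~\ref{lem:rounds} applies with
\[
b_0=L^*-\tau,\qquad a=\cE_{11}(Q)+U+7\tau.
\]
So with probability at least $1-2/n$,
\[
L(g_n)-L^*\le(1+\ve)a+2\tau\le(1+\ve)\cE_{11}(Q)+2U+16\tau.
\]

\paragraph{The remaining terms.}
Since $p(1-p)^m\le1/m$ for $p\in[0,1]$,
\[
\EXP U=\sum_\Gamma\mu(\Gamma)(1-\mu(\Gamma))^m\le\frac{kM}{m}\le M\theta.
\]
Also $\ln(nM)\le2\ln n\le6n^{1/3}\le6m$, so $\ln(nM8^m)\le9m$. Together with $m/n\le2\theta^2$, this gives $\tau\le12M\theta$. Finally, $2/n\le M\theta$. Taking expectations,
\[
\EXP\{L(g_n)\}-L^*\le(1+\ve)\cE_{11}(Q)+(2+192+1)M\theta .
\]
This proves the theorem. \qed

\section{Proof of Proposition \ref{prop:profile}}

(a) Let $\delta>0$. A Borel probability measure on a metric space is inner regular with respect to closed sets. So there are closed sets $S_j\subseteq\{g^*=j\}$ of total mass at least $1-\delta$. As $\gamma\downarrow0$, the sets
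\[
S_j^\gamma=\{x\in S_j:\ \rho(x,S_{j'})>11\gamma\text{ for all }j'\ne j\}
\]
increase to $S_j$. Fix $\gamma$ such that $S=\bigcup_jS_j^\gamma$ has mass at least $1-2\delta$. By separability, there is a finite subset of $S$ such that the points of $S$ within distance $\gamma$ of it have mass at least $1-3\delta$. Label this subset by $g^*$ and call it $Q$. At each of those points, $N_{11}(x;Q)=\{g^*(x)\}$. Hence $\cE_{11}(Q)\le3\delta$.

(b) Label the centers of the balls by $h$ to obtain $Q$. If $x$ is in the support and $h$ is constant on $B_{12\gamma}(x)$, then $N_{11}(x;Q)=\{h(x)\}$. At all other points use $\Delta_j\le1$.

(c) Fix $Q$ with $|Q|\le k$, and keep the notation $q(x),y(x),r(x)$. For a prototype $q$ and a label $j$ used by $Q$, let $s_{qj}$ be the distance from $q$ to the nearest prototype labeled $j$. Whenever $s_{qj}>0$, cover the ball of radius $s_{qj}/\delta$ around $q$ by at most $(1056/\delta^2)^D$ balls of radius $\delta s_{qj}/528$. Add each center $z$ to $Q$, with label $y(z)$. The resulting set $Q'$ has size at most $kM(1056/\delta^2)^D$. It suffices to show that $N_{11}(x;Q')\subseteq N_{1+\delta}(x;Q)$ for every $x$.

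Write $q=q(x)$ and $r=r(x)$. Let $(z,j)\in Q'$ satisfy $\rho(x,z)\le11\rho(x,Q')$. There is $(p,j)\in Q$ with $\rho(z,p)=\rho(z,Q)\le\rho(z,x)+r$. Hence
\begin{equation}\label{eq:doub}
\rho(x,p)\le r+22\rho(x,Q').
\end{equation}
As $\rho(x,Q')\le r$, this gives $s_{qj}\le24r$.

Suppose $j\notin N_{1+\delta}(x;Q)$. Then $s_{qj}>\delta r$, so $x$ lies in the ball that was covered for $(q,j)$. Thus $\rho(x,Q')\le\delta s_{qj}/528\le\delta r/22$. Now \eqref{eq:doub} gives $\rho(x,p)\le(1+\delta)r$, a contradiction. \qed

\section{Proof of Theorem \ref{thm:loss}}

Maintain $z(X_i)$ for every $i$. A round adds at most $M$ points and uses a table with at most $nM$ nonzero entries, so it takes time $O(nM)$. This gives the running time.

Fix $Q$ with $|Q|\le k$. Each $X_i$ belongs to the pool, so it is not missed and is a nearest pool point to itself. By Lemma~\ref{lem:geom}, the hypotheses of Lemma~\ref{lem:rounds} hold with
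\[
b_0=0,\qquad a=\frac1n\sum_{i=1}^n\max_{j\in N_{11}(X_i;Q)}\ell_i(j).
\]
Scores are at most $1$, so
\begin{equation}\label{eq:emp}
\EXP\Big\{\frac1n\sum_{i=1}^n\ell_i(g_n(X_i))\Big\}
\le(1+\ve)\,\EXP\max_{j\in N_{11}(X;Q)}\ell(j)+\frac1n .
\end{equation}

We pass to the expected loss by the usual sample compression argument. For a fixed classifier $g$, put $\lambda(g)=\EXP\,\ell(g(X))$. A random variable $W\in[0,1]$ satisfies
\[
\EXP e^{-\ve W}\le1-(1-e^{-\ve})\EXP W\le\exp\Big(-\frac{\ve\,\EXP W}{1+\ve}\Big).
\]
Fix a nonempty set $I$ of at most $K$ indices and a labeling of it. Let $g$ be the corresponding 1-NN classifier, and define
\[
G=\frac{(n-|I|)\lambda(g)}{1+\ve}-\sum_{i\notin I}\ell_i(g(X_i)).
\]
Conditioning on $(X_i)_{i\in I}$ shows that $\EXP e^{\ve G}\le1$. There are at most $(nM)^K$ labeled index sets. By Jensen's inequality, the maximum of $G$ over them has expectation at most $K\ln(nM)/\ve$. One of these sets defines $g_n$, so
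\[
\frac{n\,\EXP\lambda(g_n)}{1+\ve}\le K+\frac{K\ln(nM)}{\ve}+\EXP\sum_{i=1}^n\ell_i(g_n(X_i)).
\]
Combine this with \eqref{eq:emp}. Since $\ve\le1$ and $\ln(nM)\ge\ln2$, the additive terms sum to at most $8K\ln(nM)/(\ve n)$. \qed

\section{Proof of Theorem \ref{thm:plug}}

Let $\psi(x)=e(x)\IND{\eta(x)\le4e(x)}$. We always have $|\widehat\Delta_j(x)-\Delta_j(x)|\le2e(x)$.

If $\eta(x)>4e(x)$, then $g^*(x)$ also maximizes $\widehat P_j(x)$, so both regrets vanish at $j=g^*(x)$. For every other label, $\Delta_j(x)\ge\eta(x)>4e(x)$, and so $\Delta_j(x)/2\le\widehat\Delta_j(x)\le3\Delta_j(x)/2$. In all cases,
\[
\Delta_j\le2\widehat\Delta_j+2\psi,\qquad\widehat\Delta_j\le\tfrac32\Delta_j+2\psi .
\]
Condition on the estimates and apply Theorem~\ref{thm:loss} with $\ve=1$. The second inequality gives, after averaging over the estimates,
\[
\EXP\,\widehat\Delta_{g_n(X)}(X)\le4\Big(\tfrac32\cE_{11}(k)+2\Psi\Big)+\frac{32M^2k\ln(nM)}{n}.
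\]
The first inequality now yields the theorem. \qed

\subsection{Proof of Corollary \ref{cor:tsy}}

\paragraph{The profile.}
Let $a=\max\{1,44H\}$ and $\gamma_s=2^s\gamma$. Partition the support of $\mu$, which has full measure, into the sets
\[
S_0=\{\eta\le a\gamma^\beta\},\qquad
S_s=\{a\gamma_{s-1}^\beta<\eta\le a\gamma_s^\beta\},\quad s\ge1.
\]
If $S_s$ is nonempty, then $\gamma_s/2\le1$. In each $S_s$, choose a maximal set of points at mutual distances at least $\gamma_s$. Label all chosen points by $g^*$ to obtain $Q$.

The function $\eta$ is $\beta$-H\"older with constant $2H$. So the balls of radius $\gamma_s/2$ around the points chosen in $S_s$ lie in $\{\eta\le(a+2H)\gamma_s^\beta\}$. These balls are disjoint, and \eqref{eq:cond} bounds their number by $O(\gamma_s^{\alpha\beta-d})$. As $\alpha\beta<d$, summing over $s$ gives $|Q|=O(\gamma^{\alpha\beta-d})$. Thus $|Q|\le k$ when $c_1$ is large enough.

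For $x\in S_s$ we have $\rho(x,Q)<\gamma_s$. Any $11$-approximate nearest prototype $q$ therefore satisfies
\[
\Delta_{g^*(q)}(x)\le2H\rho(x,q)^\beta\le44H(\gamma_s/2)^\beta\le a(\gamma_s/2)^\beta .
\]
For $s\ge1$ the right side is less than $\eta(x)$, which forces $\Delta_{g^*(q)}(x)=0$. Hence
\[
\cE_{11}(k)\le a\gamma^\beta\mu(S_0)=O(\gamma^{\beta(1+\alpha)}).
\]

\paragraph{The estimates.}
Fix $x$ in the support, and let $N$ be the number of examples in $B_\gamma(x)$. For $0<t\le1$, the H\"older condition and Hoeffding's inequality give
\[
\PROB\{e(x)>H\gamma^\beta+t\}\le2M\,\EXP e^{-2t^2N}\le2M\exp(-n\kappa\gamma^dt^2/2).
\]
The last step uses that $N$ is binomial and that $1-e^{-2t^2}\ge t^2/2$. For $t>1$ the probability is zero. Since $n\gamma^{d}=\gamma^{-2\beta}$, we get
\[
\PROB\{e(x)>(H+u)\gamma^\beta\}\le2Me^{-\kappa u^2/2}\qquad\text{for all }u\ge0.
\]
Split the range of $e(X)$ at the points $(H+u)\gamma^\beta$, $u=1,2,\dots$, and apply the margin condition:
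\[
\Psi\le\sum_{u=0}^\infty(H+u+1)\gamma^\beta\cdot c^*\big(4(H+u+1)\gamma^\beta\big)^\alpha\cdot2Me^{-\kappa u^2/2}
=O(\gamma^{\beta(1+\alpha)}).
\]

Finally, $k/n=O(\gamma^{\beta(2+\alpha)})$, which is the stated compression rate. The last term in Theorem~\ref{thm:plug} is then $o(\gamma^{\beta(1+\alpha)})$. \qed

\section{Proof of Theorem \ref{thm:three}}

(a) The algorithm maintains a set $S$ of indices, initially all of them. For $i\in S$, let $s_i>0$ be the distance from $x_i$ to the nearest point of $S$ with a different label, and let $i'$ be the index of that point. Put $s_i=\infty$ if there is no such point.

Scan $S$ in order of increasing $s_i$. Add $i$ to an initially empty set $I$ unless some $j\in I$ has $\rho(x_i,x_j)<s_i$. This scan is the relaxed selective subset algorithm of \cite{FM19}. It ensures that
\begin{equation}\label{eq:sep}
\rho(x_i,x_j)\ge\max\{s_i,s_j\}\qquad\text{for distinct }i,j\in I.
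\end{equation}
It also ensures that the 1-NN classifier of $I$ is correct on $S$.

If $|I|\le2k$, return $I$. Otherwise all $s_i$ are finite by \eqref{eq:sep}. In that case choose $i\in I$ uniformly, delete $i$ and $i'$ from $S$, and repeat. The set $S$ never becomes empty, since $|S|\ge3$ before each deletion. There are at most $n$ iterations, each taking time $O(n^2)$.

Fix $Q$ with $|Q|\le k$ and put $r_i=\rho(x_i,Q)$. Call $i$ \emph{safe} if $N_3(x_i;Q)=\{y_i\}$. Suppose $i$ and $j$ are safe, $y_i\ne y_j$, and $r_i\ge r_j$. The nearest prototype of $x_j$ has label $y_j$, so it is farther than $3r_i$ from $x_i$. Hence
\[
\rho(x_i,x_j)>3r_i-r_j\ge2\max\{r_i,r_j\}.
\]
In particular, $s_i>2r_i$ whenever both $i$ and $i'$ are safe.

Two indices $i,j\in I$ with this property cannot share a nearest prototype. If they did, then $\rho(x_i,x_j)\le r_i+r_j<\max\{s_i,s_j\}$, contrary to \eqref{eq:sep}. So there are at most $k$ such indices in $I$. Each deletion therefore removes an unsafe index with probability at least $1/2$. There are $\err_3(Q)$ unsafe indices, so the expected number of deletions is at most $2\err_3(Q)$. Each deletion removes two points, and only deleted points can be misclassified.

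(b) For every constant $a'$, it is NP-hard to distinguish set cover instances that have a cover of size $k_0$ from those that have no cover of size at most $a'k_0$ \cite{BGLR93}. Take $a'=2a$ and $k=2k_0$. We may assume that the sets are nonempty and that they cover the universe.

Make two disjoint copies of the instance. Form a graph whose vertices are the elements and the sets of both copies. Join every two elements, from the same copy or not, by an edge of length $2$. Join every set to each of its elements by an edge of length $1$. Let $\rho$ be the shortest-path metric. An element is then at distance $2$ from every other element, at distance $1$ from the sets that contain it, and at distance $3$ from all other sets. The dataset consists of the elements, labeled by their copy.

If there is a cover of size $k_0$, take its sets in both copies, labeled by their copy. This gives $Q$ with $|Q|\le k$ and $\err_C(Q)=0$, since $C<3$.

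Now suppose there is no cover of size at most $ak$, and let $|Q|\le ak$. Each copy has an element with no prototype within distance $1$. Otherwise we would obtain a cover of size at most $ak$, after replacing each prototype located at an element by a set containing that element. These two elements have the same distance to every prototype, so they receive the same label. One of them is misclassified.

(c) Use the same construction for a universe of $N$ elements and a single set containing all of them. Let $\mu$ be uniform on the $2N$ elements, each labeled by its copy. The two sets show that $\cE_C(2)=0$ for $C<3$. If $K$ prototypes are chosen among the elements, all remaining elements are at distance $2$ from every prototype and receive the same label. At least $N-K$ of them are misclassified. \qed

\end{document}
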